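# How Many Particles Does Online EM Need When Changepoints Are Rare?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The sequential Monte Carlo (SMC) online Expectation-Maximization (EM) algorithm of Yıldırım, Singh and Doucet learns the rate of changepoints with a fixed number $N$ of particles. We determine how large $N$ must be when the true rate $\lambda^*$ is small. If the segments are observed Markov chains, there is an exact threshold that does not depend on the strength of the signal: after a long burn-in, the estimate converges to zero with high probability if and only if $N\le 1/\lambda^*$. For a general class of mixing segments, the limit is asymptotically $\max(\lambda^*-c_*/N,0)$, with an explicit constant $c_*$. Gaussian segments with a static mean and variance behave in the opposite way. For them, any prescribed relative accuracy is attained with a number of particles that stays bounded as $\lambda^*\to0$.

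## 1 Introduction

Suppose that a long record $y_1,y_2,\ldots$ is cut into independent segments at unobserved times, a new segment beginning at each step with probability $\lambda^*$. This probability, the *hazard*, is usually small and has to be learned from the data. Exact filtering becomes more expensive with every observation, so for long records it is replaced by a particle approximation (Fearnhead and Liu, 2007). Yıldırım et al. (2013) combined this approximation with the online EM method of Cappé (2009, 2011). Their algorithm passes through the data once, at a cost of $\mathcal O(N)$ per observation.

This algorithm contains a feedback loop. New changepoints enter the particle system at a rate proportional to the current estimate of the hazard. That estimate is in turn the frequency of the changepoints that have survived resampling. A slight excess of losses therefore lowers the rate of later proposals. We ask how many particles are needed for the estimate to sustain itself.

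The available theory does not answer this question. Yıldırım et al. (2013) bound the asymptotic variance of the E-step at a fixed parameter, building on Del Moral et al. (2010). Le Corff and Fort (2013) prove convergence of a block version of particle online EM, with a growing number of particles. The closest result for fixed $N$ is due to Tadić and Doucet (2018), who show that a particle gradient method ends within $\mathcal O(N^{-r})$ of the stationary points of the likelihood, for some $r>0$. They assume strong mixing and that the iterates remain in a compact subset of an open parameter set, so a collapse to zero is outside their analysis. In a different setting, Le et al. (2019) observed experimentally that importance sampling with few particles can prune the support of a learned proposal.

Our main contribution is to identify the limit $\lambda_\infty$ of the algorithm when changepoints are rare. For segments that forget their beginning geometrically fast, we show that

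$$\lambda_\infty\approx\max\left(\lambda^*-\frac{c_*}{N},\,0\right).$$

The number of particles must therefore be proportional to the mean segment length, and below the threshold the limit is exactly zero. For observed Markov segments the threshold is $N=1/\lambda^*$, with no asymptotics in $N$ or $\lambda^*$. For Gaussian segments with static parameters, boundedly many particles suffice. The two examples of Yıldırım et al. (2013) thus fall on opposite sides. The one for which they verify their stability conditions needs order $1/\lambda^*$ particles, whereas the one used in their experiments does not.

Our method is to read the particle filter as a population in which a new changepoint is a mutation. Several ideas are borrowed from population genetics: the formula for the substitution rate (Kimura, 1983), the rare mutation limit (McCandlish and Stoltzfus, 2014), and the principle that variable reproduction carries a penalty of order $1/N$ (Gillespie, 1974).

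Section 2 sets out the model. Section 3 reduces the long-run behavior of the algorithm to a fixed point equation. The main results are in Section 4, followed by explicit calculations in Section 5 and a discussion in Section 6. Proofs are collected in the Appendix.

## 2 The changepoint model

We take the model of Yıldırım et al. (2013) with one regime and a constant hazard $\lambda^*\in(0,1)$, which is the only unknown. Let $D_n$ be the age of the current segment. Then $D_1=1$, and $D_n$ equals $1$ with probability $\lambda^*$ and $D_{n-1}+1$ otherwise, independently of the past.

The law of a segment is given by strictly positive predictive densities $q(y|v)$, where $v$ is the finite, possibly empty, string of earlier observations in the segment. Thus $Y_n\sim q(\cdot|Y_{n-D_n+1:n-1})$, and the potential of age $d$ is

$$G_n(d)=q(Y_n|Y_{n-d+1:n-1}).$$

Probabilities refer to both the data and the simulation. The first two examples below are Examples 1 and 2 of Yıldırım et al. (2013).

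**Example 1 (static segments).** *Each segment draws a mean and a variance from a normal-inverse gamma law $\pi$ with shape parameter $\alpha>1$. Its observations are then i.i.d. Gaussian (Fearnhead and Vasileiou, 2009).*

**Example 2 (mixing segments).** *Each segment is a hidden Markov model on a compact space. Its initial and transition densities are bounded above and away from zero, and its observation density is positive.*

**Example 3 (Markov segments).** *Each segment is an observed Markov chain with positive initial density $\pi(y)$ and positive transition density $f(y'|y)$. No bounds on these densities are required.*

## 3 SMC online EM with a fixed number of particles

### 3.1 The algorithm

Let the step sizes $\gamma_n\in(0,1)$, $n\ge2$, be nonincreasing, with $\sum\gamma_n=\infty$ and $\sum\gamma_n^2<\infty$. Fix an initial value $\lambda_1\in(0,1)$ and a burn-in time $n_b\ge2$. The sufficient statistics for changes and continuations sum to one, so we keep only the first. The method of Yıldırım et al. (2013, Section 3.3) then reads as follows.

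**Algorithm 1. SMC-FS online EM for the hazard**

- **E-step:** At $n=1$ put $X_1^i=T_1^i=1$ for $i=1,\ldots,N$. At $n\ge2$, let $w_{n-1}^j\propto G_{n-1}(X_{n-1}^j)$ be normalized weights. Form $N+1$ candidates, each with an age, a statistic and a weight:

$$(\tilde X_n^0,\tilde T_n^0,\tilde W_n^0)=\Big(1,\ (1-\gamma_n)\sum_jw_{n-1}^jT_{n-1}^j+\gamma_n,\ \lambda_n\Big),$$

$$(\tilde X_n^j,\tilde T_n^j,\tilde W_n^j)=\Big(X_{n-1}^j+1,\ (1-\gamma_n)T_{n-1}^j,\ (1-\lambda_n)w_{n-1}^j\Big),\quad 1\le j\le N.$$

  Draw $(X_n^i,T_n^i)$, $i=1,\ldots,N$, independently from the candidates with probabilities $\tilde W_n^j$.

- **M-step:** If $n<n_b$, put $\lambda_{n+1}=\lambda_n$. Otherwise put

$$\lambda_{n+1}=\frac{\sum_{j=0}^N\tilde T_n^j\tilde W_n^jG_n(\tilde X_n^j)}{\sum_{j=0}^N\tilde W_n^jG_n(\tilde X_n^j)}.$$

### 3.2 The particle EM map

For $\lambda\in(0,1]$, define the *frozen system* as follows. Every particle at time $n$ chooses a parent according to $w_{n-1}$. Independently, it is *newborn* with probability $\lambda$. Its age is $1$ if it is newborn, and one more than its parent's age otherwise. The ages evolve as in Algorithm 1 with $\lambda_n\equiv\lambda$.

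Call $n$ a *regeneration* if $D_n=1$ and all particles are newborn. This has probability $\lambda^*\lambda^N$ at every step, and the data and the ages then start afresh. Hence the frozen system has a stationary version indexed by $\mathbb Z$, which we use throughout.

At each step, all particles choose the same parent with probability at least $N^{1-N}$. So at each time exactly one particle has descendants at all later times. These particles form an ancestral line, the *trunk* (cf. Jacob et al., 2015). Define $M_N(0)=0$ and

$$M_N(\lambda)=\mathbb P(\text{the trunk particle at time 1 is newborn})=N\lambda u, \tag{1}$$

where $u$ is the probability that particle 1 at time 1 is on the trunk, given that it is newborn.

**Proposition 1.** *The following hold for every segment law $q$ and every $N$.*

*(i) Almost surely, $\lambda_n$ converges to a limit $\lambda_\infty\in[0,1]$ with $M_N(\lambda_\infty)=\lambda_\infty$.*

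*(ii) Let $b\in(0,1)$. If $M_N(b)<b$ and $M_N(\lambda_1)<b$, then $\mathbb P(\lambda_\infty<b)\to1$ as $n_b\to\infty$. The same holds with all three inequalities reversed.*

We say that an event holds *after a long burn-in* if its probability tends to one as $n_b\to\infty$, all else being fixed.

## 4 Theoretical results

We begin with Markov segments, where the answer is exact. Let $L=\pi(Y_1)/f(Y_1|Y_0)$ for the stationary data. The exact EM map is

$$M(x)=\mathbb E\left[\frac{xL}{1-x+xL}\right].$$

**Theorem 1.** *In Example 3, assume $\mathbb P(L\ne1)>0$, $\lambda^*\le1/2$ and $N\ge3$. Then $M_N$ is the Bernstein polynomial of $M$:*

$$M_N(\lambda)=\sum_{k=0}^N\binom Nk\lambda^k(1-\lambda)^{N-k}M(k/N). \tag{2}$$

*Moreover, for every initial value $\lambda_1$:*

- *If $N\le1/\lambda^*$, then $\lambda_\infty\in\{0,1\}$ almost surely, and $\lambda_\infty=0$ after a long burn-in.*
- *If $N>1/\lambda^*$, then $M_N$ has exactly one fixed point $\bar\lambda_N$ in $(0,1)$, and $\lambda_\infty=\bar\lambda_N$ after a long burn-in.*

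The only fixed point of $M$ in $(0,1)$ is $\lambda^*$, so the collapse is caused by the particles alone. It occurs however clearly the changes can be seen in the data, and even if the algorithm starts at the true value.

In general a changepoint affects many observations, and its fate depends on a whole family of descendants. We treat this case under the following condition.

**Assumption 1.** *There are $C<\infty$ and $\rho\in(0,1)$ such that*

$$|\log q(y|v)-\log q(y|v')|\le C\rho^{2k}$$

*for all $y$, whenever $v$ and $v'$ end in the same $k\ge0$ observations. For each $m$, the law of $Y_{d+1:d+m}$ within a single segment converges in total variation as $d\to\infty$.*

The limits define a stationary law $\mathbb P^0$, that of data without changepoints.

Example 2 satisfies Assumption 1. Its hidden chain is uniformly ergodic. Two filters run on the same $k$ observations are geometrically close in total variation, uniformly in the observations and the initial laws (Cappé et al., 2005, Section 4.3). The resulting predictive densities of the hidden state are uniformly close and bounded below. Integrating them against the observation density gives the required bound.

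For two-sided data let $G_t(\infty)=\lim_dG_t(d)$, and put

$$r_t(d)=\frac{G_t(d)}{G_t(\infty)}-1,\qquad B_t(d)=\prod_{j=1}^{d-1}\big(1+r_{t-d+j}(j)\big).$$

Thus $B_t(d)$ is the Bayes factor of age $d$ against infinite age, just before $Y_t$ is seen. Define the finite constants

$$I=\mathbb E^0\Big[\Big(\sum_{d\ge1}B_0(d)r_0(d)\Big)^2\Big],\qquad J=\sum_{t\ge1}\mathbb E^0\Big[r_t(t)^2B_t(t)^2\sum_{j=1}^t\frac1{B_j(j)}\Big]. \tag{3}$$

The constant $I$ plays the role of the Fisher information about the hazard at zero. The constant $J$ measures the competition among the descendants of one newborn. If $I>0$, then $J>0$.

**Theorem 2.** *Suppose that Assumption 1 holds and $I>0$, and put $c_*=J/I$. Let $\lambda^*\to0$ along a sequence, with $N\ge2$ and $N\lambda^*\to c\in[0,\infty)$. Let $\lambda_1=a_1\lambda^*$, and fix $a_1,a_2,\varepsilon>0$. The following hold for all sufficiently small $\lambda^*$ in the sequence.*

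- *If $c<c_*$, then $\mathbb P(0<\lambda_\infty\le a_2\lambda^*)=0$ for every $n_b$, and $\lambda_\infty=0$ after a long burn-in.*
- *If $c\ge c_*$, then $\left|\lambda_\infty/\lambda^*-(1-c_*/c)\right|<\varepsilon$ after a long burn-in.*

The theorem rests on the expansion

$$\frac{M_N(\lambda)}{\lambda}=1+I(\lambda^*-\lambda)-\frac JN+o\Big(\frac1N\Big),\qquad \lambda,\lambda^*=\mathcal O(1/N).$$

The particle bias is proportional to $\lambda$, and so is the pull of the data away from zero. When the bias is the larger of the two, it remains so however small $\lambda$ becomes.

With static segments, a particle that has missed a change keeps predicting badly. A newborn that arrives much later can still replace it, and this removes the need for order $1/\lambda^*$ particles.

**Theorem 3.** *In Example 1, fix $a_1>0$ and $\varepsilon\in(0,1)$, and let $\lambda_1=a_1\lambda^*$. There is an $N_0$, not depending on $\lambda^*$, with the following property. For each $N\ge N_0$ and all sufficiently small $\lambda^*$, we have $|\lambda_\infty/\lambda^*-1|<\varepsilon$ after a long burn-in.*

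The reference to the burn-in cannot be dropped in general. Suppose that Assumption 1 holds and $\gamma_n=n^{-0.8}$. As long as no newborn is drawn after time 1, we have, for $n\ge n_b$,

$$\lambda_{n+1}\le\prod_{k=2}^n(1-\gamma_k)+C\gamma_n\lambda_n.$$

These values are summable, so with positive probability no newborn is ever drawn and $\lambda_\infty=0$, whatever $N$ is. This is the trap of the two-armed bandit algorithm described by Lamberton et al. (2004).

## 5 Numerical examples

### 5.1 Weak and strong signals in Markov segments

The fixed point of (2) is easily evaluated in two limits. Let $N\lambda^*>1$. If $L\to1$ uniformly, formula (7) in the Appendix gives

$$\bar\lambda_N\to\frac{N\lambda^*-1}{N-2}.$$

If instead $\pi$ and $f(\cdot|Y_0)$ become mutually singular, then $M(x)\to\lambda^*$ on $(0,1)$. The fixed point equation becomes

$$\lambda=\lambda^*\{1-(1-\lambda)^N\}+(1-\lambda^*)\lambda^N.$$

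The table shows the resulting values of $\lambda_\infty/\lambda^*$ for $\lambda^*=0.01$. They are computed from these equations, not simulated.

| $N$ | 100 | 150 | 200 | 500 | 1000 |
|---|---|---|---|---|---|
| Weak signal | 0 | 0.34 | 0.51 | 0.80 | 0.90 |
| Strong signal | 0 | 0.59 | 0.80 | 0.99 | 1.00 |

### 5.2 A transient after each changepoint

Let the observations in a segment be independent, with density $g_1$ for the first $m$ steps and $g_0$ afterwards. Assume that $\log(g_1/g_0)$ is bounded and $s=\int g_1^2/g_0>1$. Then (3) gives

$$c_*=\frac{\sum_{d=1}^m(m-d+1)s^{d-1}}{\sum_{d=1}^m(2m-2d+1)s^{d-1}}\in\left(\tfrac12,1\right].$$

For any fixed length and strength of the transient, the critical number of particles is asymptotically between half the mean segment length and the whole of it.

## 6 Discussion

We have shown that the number of particles needed by SMC online EM depends on how long a changepoint remains visible. Fast forgetting within segments is favorable for variance bounds. It also means that a change must be proposed at nearly the right time, which takes order $1/\lambda^*$ particles. A hazard estimate that drifts to zero is therefore not in itself evidence that the data have no changepoints. The map $M_N$ is defined by the ordinary particle genealogy, so forward smoothing does not remove this effect.

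Our results concern one regime, a known segment law and the independent resampling of Algorithm 1. They do not cover joint estimation of all parameters, or the weighted reduction schemes of Fearnhead and Liu (2007) and Caron et al. (2012). Theorems 2 and 3 assume an initial value of the right order, and Theorem 3 gives no explicit $N_0$.

## A Appendix

The letter $C$ denotes a finite positive constant whose value may change from line to line.

### A.1 Proof of Proposition 1

Let $\mathcal F_n$ be generated by $Y_{1:n-1}$, $D_{1:n}$ and the draws up to time $n$. Write $U_n=T_n^1$. Constants in this subsection do not depend on $n_b$.

Let $\mathcal I_n$ be the smallest interval containing all the $\tilde T_n^j$, with $\mathcal I_1=\{1\}$, and let $\Delta_n$ be its length. It contains every $T_n^i$, and also $\lambda_{n+1}$ if $n\ge n_b$. All draws at time $n$ select the same candidate with conditional probability at least $p_0=(N+1)^{1-N}$. Hence

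$$\|\Delta_{n+1}\|_2\le\sqrt{1-p_0}\,\|\Delta_n\|_2+\gamma_{n+1}.$$

With $\delta_n=\Delta_{n-1}+\gamma_n$, it follows that $\mathbb E\delta_n^2$ is bounded by a summable sequence that does not depend on $n_b$. Every point of $\mathcal I_{n+1}$ is within $\gamma_{n+1}$ of $\mathcal I_n$, so for $k\ge0$,

$$|U_{n+k}-U_n|\le(k+2)\delta_n,\qquad|\lambda_{n+k}-U_n|\le(k+2)\delta_n, \tag{4}$$

where the second bound requires $n>n_b$.

Start the frozen system with hazard $t$ from a regeneration at time $0$, and let $\tau$ be the next regeneration. Condition on the data, the ages and the parents of the particles that are not newborn. Let $\xi_k$ be the conditional probability that the time-$k$ ancestor of particle 1 at time $\tau$ is newborn.

Which particle at time $\tau$ lies on the trunk is independent of all parents chosen up to that time. The mean number of trunk births in a cycle is therefore $\mathbb E\sum_{k=1}^\tau\xi_k$, and the cycle formula gives

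$$H(t):=\mathbb E\sum_{k=1}^\tau(\xi_k-t)=\mathbb E[\tau]\,(M_N(t)-t).$$

**Lemma 1.** *The function $H$ is continuous on $(0,1]$. Let $\phi\in C^2[0,1]$ have $\phi'=0$ on $[0,2\epsilon]$, where $\epsilon>0$. Let $\sigma_0<\sigma_1<\cdots$ be the times $n>n_b$ that are regenerations of Algorithm 1 or have $\lambda_n<\epsilon$. Then*

$$\phi(U_{\sigma_j})=\phi(U_{\sigma_0})+\sum_{i<j}\gamma_{\sigma_i}(\phi'H)(U_{\sigma_i})+\mathcal R_j, \tag{5}$$

*where $\mathcal R_j$ converges almost surely, and $\mathbb E\sup_j|\mathcal R_j|\to0$ as $n_b\to\infty$.*

*Proof.* Write $\sigma=\sigma_j$, $\tau'=\sigma_{j+1}-\sigma$, $t=U_\sigma$ and $\delta=\delta_\sigma$, and condition on $\mathcal F_\sigma$. Each step ends the block with conditional probability at least $p=\lambda^*\epsilon^N$. By (4), $|\mathcal R_{j+1}-\mathcal R_j|\le C\tau'\delta$. We claim that

$$\big|\mathbb E[\mathcal R_{j+1}-\mathcal R_j|\mathcal F_\sigma]\big|\le C\delta^2+C\sum_{k\ge1}k(1-p)^{k-1}(\gamma_\sigma-\gamma_{\sigma+k}). \tag{6}$$

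This is clear if $\delta\ge\epsilon/2$. Otherwise, by Taylor's formula, it suffices to take $t\ge2\epsilon$ and to compare $\mathbb E[U_{\sigma+\tau'}-t]$ with $\gamma_\sigma H(t)$. In this case $\lambda_\sigma>\epsilon$, so $\sigma$ is a regeneration and all $T_\sigma^i$ equal $t$.

Run a frozen cycle with hazard $t$ alongside the algorithm. Use the same data, the same uniform variables for births, and the same parents while the systems agree. Let $\kappa$ be the first $k\ge1$ at which the draws differ or $(k+2)\delta\ge\epsilon$. By (4),

$$\mathbb P(\kappa=k\le\tau)\le(1-p)^{k-1}(N+1/\epsilon)(k+2)\delta.$$

On this event, $\tau+\tau'$ has conditional mean at most $2k+2/p$. So $\{\kappa\le\tau\}$ contributes at most $C\delta^2$ to either quantity.

On $\{\kappa>\tau\}$ we have $\tau'=\tau$. The E-step averages over the parent of each newborn, and therefore

$$U_{\sigma+\tau}-t=\sum_{k=1}^\tau(\xi_k-t)\,\gamma_{\sigma+k}\prod_{l=k+1}^\tau(1-\gamma_{\sigma+l}).$$

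This differs from $\gamma_\sigma\sum_k(\xi_k-t)$ by at most $\tau(\gamma_\sigma-\gamma_{\sigma+\tau})+\tau^2\gamma_\sigma^2$, which proves (6).

Summed over $j$, both the right side of (6) and the conditional variances have expectation at most $C\sum_{n>n_b}\mathbb E\delta_n^2+C\gamma_{n_b}$. Martingale convergence and Doob's inequality give the claims about $\mathcal R_j$. The same coupling between two frozen systems shows that $H$ is locally Lipschitz. □

*Proof of Proposition 1.* For each interval $[a,b]\subset(0,1)$ with rational endpoints, fix a $C^2$ function $\phi$ equal to $0$ on $[0,a]$ and $1$ on $[b,1]$, with $\phi'>0$ on $(a,b)$. The bounds above show that $(\sigma_{j+1}-\sigma_j)\delta_{\sigma_j}\to0$ almost surely. So oscillations within blocks vanish, and $\lambda_n-U_n\to0$.

Suppose that $\liminf U_n<\limsup U_n$. By continuity, some rational interval strictly between them has $H\ge0$ throughout or $H\le0$ throughout. For this interval the sum in (5) is monotone and bounded. Hence $\phi(U_{\sigma_j})$ converges, a contradiction.

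Next, $\sigma_j=\mathcal O(j)$ almost surely, so $\sum_j\gamma_{\sigma_j}=\infty$. A limit in $(0,1)$ at which $H\ne0$ would make the sum in (5) diverge for a suitable $\phi$. Since $0$ and $1$ are fixed points of $M_N$, this proves (i).

If the M-step is never executed, the same argument applies with $\epsilon<\lambda_1$, with arbitrary $\phi\in C^2[0,1]$, and with no need for coupling. Now $H(t)$ is a positive multiple of $M_N(\lambda_1)-t$, so $U_n\to M_N(\lambda_1)$. Consequently, in Algorithm 1, $U_{\sigma_0}\to M_N(\lambda_1)$ in probability as $n_b\to\infty$.

For (ii), choose $\phi$ for a subinterval of $(M_N(\lambda_1),b)$ on which $H<0$. By (5),

$$\phi(\lambda_\infty)\le\phi(U_{\sigma_0})+\sup_j|\mathcal R_j|,$$

and the right side tends to zero in probability. The reversed statement is proved in the same way. □

### A.2 Proof of Theorem 1

In Example 3, the potential of a particle depends only on whether it is newborn. Given the data and the birth indicators, all choices of parents are therefore independent. The trunk particle at time 2 is determined by later choices, so its parent has law $w_1$. If $k$ particles are newborn at time 1, their total weight is $kL/(N-k+kL)$. The number of newborns is binomial and independent of $L$, which proves (2).

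Given $Y_0$, the density of $Y_1$ is $f(\cdot|Y_0)\{1+\lambda^*(L-1)\}$. Let $\mathbb E^f$ denote expectation when $Y_1$ is drawn from $f(\cdot|Y_0)$ instead. Since $\mathbb E^f[L-1]=0$,

$$M(x)-x=x(1-x)(\lambda^*-x)\,\mathbb E^f\left[\frac{(L-1)^2}{1+x(L-1)}\right],\qquad0<x<1. \tag{7}$$

The last expectation is positive, and it is finite because the integrand is at most $C(1+L)$. With $z=\lambda/(1-\lambda)$,

$$M_N(\lambda)-\lambda=(1-\lambda)^N\sum_{k=1}^{N-1}\binom Nk\{M(k/N)-k/N\}z^k.$$

By (7), the $k$th coefficient has the sign of $N\lambda^*-k$. The last coefficient is negative.

If $N\lambda^*\le1$, no coefficient is positive, so $M_N(\lambda)<\lambda$ on $(0,1)$. If $N\lambda^*>1$, the coefficients change sign exactly once. Descartes' rule then gives a unique root $\bar\lambda_N$, with $M_N(\lambda)-\lambda$ positive below it and negative above it. In both cases $0<M_N(\lambda_1)<1$. Apply Proposition 1 with $b$ close to $1$ and, in the second case, also with $b$ close to $0$. □

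### A.3 Proof of Theorem 2

**Lemma 2.** *Suppose that Assumption 1 holds and $I>0$, and let $\lambda,\lambda^*\to0$ through positive values.*

*(i) If $N\to\infty$, $N\lambda\to a$ and $N\lambda^*\to c$, with $a,c\in[0,\infty)$, then $N\{M_N(\lambda)/\lambda-1\}\to I(c-a)-J$.*

*(ii) If $N\ge2$ is fixed, then $\limsup M_N(\lambda)/\lambda<1$.*

*Proof.* Constants do not depend on $N$ or $t$. Assumption 1 gives $|r_t(d)|\le C\rho^{2d}$. It also shows that any product of factors $1+r_s(j)$ with distinct ages $j$ lies in $[C^{-1},C]$.

**Step 1: an exact formula for the drift.** Let $\eta_t(d)=\mathbb P(D_t=d\,|\,Y_s,\ s<t)$ and $r_t^*=\sum_d\eta_t(d)r_t(d)$. The true predictive density of $Y_t$ is $G_t(\infty)(1+r_t^*)$, and

$$\eta_t(d)=\frac{\lambda^*(1-\lambda^*)^{d-1}B_t(d)}{\prod_{s=t-d+1}^{t-1}(1+r_s^*)}.$$

Keeping only the paths with no change after time $t-d+1$ shows that the denominator is at least $C^{-1}(1-\lambda^*)^{d-1}$. Hence $\eta_t(d)\le C\lambda^*$ and $|r_t^*|\le C\lambda^*$. Substituting back gives, uniformly in the data,

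$$r_t^*/\lambda^*=\sum_dB_t(d)r_t(d)+o(1). \tag{8}$$

Condition on particle 1 being newborn at time 1. For $t\ge1$, let $\chi_t^i$ indicate that particle $i$ descends from it. Put

$$x_t=\frac1N\sum_i\chi_t^i,\qquad\hat x_t=\sum_iw_t^i\chi_t^i,\qquad\bar r_t=\frac1N\sum_ir_t(X_t^i),$$

$$F_t=\sum_i(\chi_t^i-x_t)r_t(X_t^i),\qquad\Theta_t=\frac{N(r_t^*-\bar r_t)}{1+\bar r_t}.$$

Then $Nx_{t+1}$ is conditionally binomial with parameters $(N,\hat x_t)$, and $N(\hat x_t-x_t)=F_t/(1+\bar r_t)$. Also $x_1=1/N$, and $u=\lim_t\mathbb Ex_t$ in (1).

Let $\mathcal G_t$ be generated by the data before time $t$ and the particles up to time $t$. Let $\langle\cdot\rangle$ denote integration over $Y_t$ against the density $G_t(\infty)$. Since $\langle F_t\rangle=0$,

$$\mathbb E[x_{t+1}-x_t|\mathcal G_t]=\frac1N\Big\langle F_t\frac{1+r_t^*}{1+\bar r_t}\Big\rangle=\frac{\langle F_t\Theta_t\rangle}{N^2}. \tag{9}$$

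Steps 2 to 5 prove (i).

**Step 2: few particles are young.** Let $n_t(d)$ count the particles of age $d$, and put $R_t=1+\sum_i\rho^{X_t^i}$. Then $|F_t|+|\Theta_t|\le CR_t$ and $n_t(d)\le\rho^{-d}R_t$. We show that every moment of $R_t$ is bounded, conditionally on the data and uniformly in the data, $t$ and $N$.

Fix $m$, and let $S_t=\sum_{d\le m}n_t(d)$. The number of newborns has bounded moments, and $n_{t+1}(d+1)$ is conditionally binomial with mean at most $Cn_t(d)$. So $S_t$ has bounded moments.

Up to an additive constant at most $2$, $R_{t+1}$ is a sum of conditionally independent variables in $[0,1]$. Since $|\bar r_t|\le C\rho^{2m}+CS_t/N$, their total mean is at most

$$N\lambda+\rho\sum_i\rho^{X_t^i}\frac{1+r_t(X_t^i)}{1+\bar r_t}\le C+CS_t+\rho(1+C\rho^{2m})R_t.$$

Choose $m$ so that $\rho'=\rho(1+C\rho^{2m})<1$. For $p\ge2$, Rosenthal's inequality gives

$$\|R_{t+1}\|_p\le\rho'\|R_t\|_p+C_p\big(1+\|R_t\|_p^{1/2}\big).$$

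Taking the supremum over $t\in\mathbb Z$, which is finite as $R_t\le N+1$, proves the claim. In particular,

$$\mathbb E\sum_{t=1}^{N^3}R_t^2\,\mathbf 1\{R_t^2>N^{1/4}\}\le C/N. \tag{10}$$

**Step 3: the descendants disappear or take over quickly.** Let $h(x)=-x\log x-(1-x)\log(1-x)$. For $0<x<1$ and $0\le y\le1$,

$$h(y)\le h(x)+h'(x)(y-x)-\frac{(y-x)^2}{2(x+y)}.$$

Suppose that $x=x_t\in[1/N,1/2]$, put $y=x_{t+1}$, and condition on $\mathcal G_t$ and $Y_t$. The weights are comparable, so $\hat x_t\le Cx$, and the variance $v$ of $Ny$ is at least $C^{-1}Nx\ge C^{-1}$. Its fourth central moment is at most $3v^2+v$. Hölder's inequality gives

$$\mathbb E|y-x|\ge\tfrac12\mathbb E|y-\hat x_t|\ge C^{-1}\sqrt{x/N}.$$

By Cauchy–Schwarz, $\mathbb E[(y-x)^2/(x+y)]\ge C^{-1}/N$. The case $x\ge1/2$ follows by replacing $(x,y)$ with $(1-x,1-y)$.

Let $\nu=\mathbb E\,\#\{1\le t\le N^3:0<x_t<1\}$. At these times $|h'(x_t)|\le\log N$. Summing the increments of $h(x_t)$ and using (9) and (10), we obtain

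$$0\le h(1/N)-C^{-1}\nu/N+CN^{-2}(N^{1/4}\nu+1)\log N.$$

Thus $\nu\le C\log N$ for large $N$, and $\mathbb P(0<x_{N^3}<1)\le CN^{-3}\log N$. By (1) and (9),

$$N\{M_N(\lambda)/\lambda-1\}=\sum_{t=1}^{N^3}\mathbb E\langle F_t\Theta_t\rangle+o(1). \tag{11}$$

Let $V=\sum_{t=1}^{N^3}(|\hat x_t-x_t|+|x_{t+1}-\hat x_t|)$. Both terms vanish once $x_t\in\{0,1\}$. The first is at most $CR_t/N$, and the second has conditional mean at most $N^{-1/2}$. Hence

$$\mathbb EV\le CN^{-1/2}\log N. \tag{12}$$

**Step 4: later births contribute nothing to the limit.** The particles of age $d$ contribute to $\mathbb E\langle F_t\Theta_t\rangle$ the amount

$$\mathbb E\Big[\langle r_t(d)\Theta_t\rangle\sum_{i:X_t^i=d}(\chi_t^i-x_t)\Big].$$

The first factor depends only on the data and the ages, and is bounded in absolute value by $C\rho^{2d}R_t$.

Let $d<t$. Each particle in the sum descends from a newborn at time $t-d+1\ge2$. The parent of that newborn has law $w_{t-d}$ and has no influence on any age or observation. We may therefore replace $\chi_t^i$ by $\hat x_{t-d}$ in the expectation, leaving the term $x_t$ as it is. By (10) and (12), the total contribution to (11) of all pairs with $d<t$ is, in absolute value, at most

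$$C\sum_d\rho^d\,\mathbb E\sum_{d<t\le N^3}R_t^2|\hat x_{t-d}-x_t|\le C\sum_d\rho^d\big(N^{1/4}d\,\mathbb EV+1/N\big)\to0.$$

**Step 5: the original family.** The ages $d\ge t$ contribute at most $C\rho^t$ to the $t$th term of (11), so we may take limits for each fixed $t$. Let $Q_t$ count the descendants of age exactly $t$. No descendant is older, and $\mathbb Ex_t\le C^t/N$. The contribution is therefore $\mathbb E[Q_t\langle r_t(t)\Theta_t\rangle]+o(1)$.

Condition on the data. By Step 2, $\bar r_s=\mathcal O(1/N)$ in every $L^p$. Apply the Poisson approximation to the multinomial draws over a fixed number of steps. Up to a total variation error $o(1)$, uniform in the data, the families of the newborns, followed until their members are born again, are independent branching processes. An individual of age $j$ at time $s$ has a Poisson number of children with mean $1+r_s(j)$. There are Poisson($a$) founders at each time, in addition to the distinguished one at time 1.

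For the distinguished branching process, the mean at time $t$ is $B_t(t)$. Its second moment divided by $B_t(t)^2$ increases by $1/B_{t+1}(t+1)$ at the next step. Step 2 supplies uniform integrability, so

$$\mathbb E[Q_t|Y]=B_t(t)+o(1),$$

$$\mathbb E[Q_tn_t(d)|Y]=aB_t(t)B_t(d)+\mathbf 1\{d=t\}B_t(t)^2\sum_{j=1}^t\frac1{B_j(j)}+o(1).$$

Now use (8) and $N\bar r_t=\sum_dn_t(d)r_t(d)$, whose $d$th term is bounded by $C\rho^dR_t$. On finite windows the law of the data tends to $\mathbb P^0$ in total variation. The limiting expressions are uniform limits of bounded functions of finite windows. Under $\mathbb P^0$, the predictive density is $G_t(\infty)$. The $t$th contribution therefore tends to

$$(c-a)\,\mathbb E^0\Big[B_t(t)r_t(t)\sum_dB_t(d)r_t(d)\Big]-\mathbb E^0\Big[r_t(t)^2B_t(t)^2\sum_{j=1}^t\frac1{B_j(j)}\Big].$$

Shift time by $t$ in the first expectation and sum over $t$. The result is $I(c-a)-J$, which proves (i).

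**Step 6: fixed $N$.** Here $\mathbb P(0<x_t<1)\le(1-N^{1-N})^{t-1}$, so the expectations of (9) can be summed over $t$ and limits taken term by term. In the limit there are no other births, all other particles have infinite age, and the data have law $\mathbb P^0$. The right side of (9) becomes

$$-x_t^2(1-x_t)\Big\langle\frac{r_t(t)^2}{1+x_tr_t(t)}\Big\rangle\le0.$$

Since $I>0$, some $r_t(t)$ is not almost surely zero. Given the data, $x_t=1/N$ has positive probability. Hence $\limsup u<1/N$, which is (ii). □

*Proof of Theorem 2.* We may assume $a_2>\max(a_1,1)$.

Let $c<c_*$. We claim that eventually $M_N(\lambda)<\lambda$ throughout $(0,a_2\lambda^*]$. Otherwise there is a subsequence of counterexamples along which either $N$ is constant, or $N\to\infty$ and $N\lambda$ converges. Both contradict Lemma 2. Proposition 1, with $b=a_2\lambda^*$, gives both assertions.

Let $c\ge c_*$, so that $N\to\infty$. By Lemma 2, $M_N(\lambda_1)/\lambda^*\to a_1$, and eventually $M_N(a_2\lambda^*)<a_2\lambda^*$. So $\lambda_\infty<a_2\lambda^*$ after a long burn-in. Again by Lemma 2, any sequence of fixed points $\lambda\in(0,a_2\lambda^*]$ satisfies $\lambda/\lambda^*\to1-c_*/c$.

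It remains to exclude zero when $c>c_*$. Choose $0<a_0<\min(a_1,1-c_*/c)$ and apply the reversed form of Proposition 1(ii) with $b=a_0\lambda^*$. □

### A.4 Proof of Theorem 3

Index the Gaussian densities $g(\cdot|z)$ by their first two moments, so that $z$ ranges over $\mathcal Z=\{(z_1,z_2):z_2>z_1^2\}$. Put

$$L_t=\frac{q(Y_t|Y_{1:t-1})}{g(Y_t|z')},\qquad\Lambda_t=\prod_{j=1}^{t-1}L_j.$$

We use two standard consequences of the normal-inverse gamma formulas.

- **(a)** If the length of $v$ tends to infinity and its empirical moments tend to $z\in\mathcal Z$, then $q(y|v)\to g(y|z)$.
- **(b)** If the data are i.i.d. from $g(\cdot|z)$, then almost surely $t^{-1}\log\Lambda_t$ tends to the Kullback–Leibler divergence $\mathrm{KL}(g(\cdot|z)\,\|\,g(\cdot|z'))$, locally uniformly in $z'$.

Consider one newborn competing with $N-1$ old particles that predict with $g(\cdot|z')$, on i.i.d. data from $g(\cdot|z)$. Its family size satisfies $K_1=1$, and $K_{t+1}$ is conditionally binomial with parameters $N$ and $L_tK_t/(N-K_t+L_tK_t)$. Let $u_N(z,z')$ be the probability that $K_t$ reaches $N$. It is continuous in $z'$, because the absorption time has a geometric tail uniformly in $z'$.

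**Lemma 3.** *(i) For every $z$, $Nu_N(z,z)\le1$ and $Nu_N(z,z)\to0$.*

*(ii) For every compact $\mathcal K\subset\mathcal Z\setminus\{z\}$, $\liminf_N\inf_{z'\in\mathcal K}u_N(z,z')>0$.*

*Proof.* Let $m=\lfloor N^{1/3}\rfloor$. If $K$ is binomial $(N,p)$ with $p<1$, then

$$\mathbb E\frac K{N-K+1}=\frac{p(1-p^N)}{1-p}\le\frac p{1-p}. \tag{13}$$

(i) When $z'=z$, $L_t$ has conditional mean one. By concavity, $K_t$ is a supermartingale, so $Nu_N(z,z)\le\mathbb EK_m\le1$.

Put $\varphi_t=K_t/(N-K_t+1)$, and let $\sigma$ be the first time at which $N-K_t<m$. Given the data, (13) shows that before $\sigma$ the conditional mean of $\varphi_{t+1}$ is at most $L_t\varphi_t(1+1/m)$. Therefore

$$\mathbb E\varphi_{m\wedge\sigma}\le e/N,\qquad\mathbb E[\varphi_m\mathbf 1\{\sigma>m\}|Y]\le e\Lambda_m/N.$$

Since $\varphi_\sigma\ge(N-m)/m$ and $K_m/N\le\min(1,\varphi_m)$,

$$\mathbb EK_m\le\frac{em}{N-m}+\mathbb E\min(N,e\Lambda_m).$$

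By a change of measure, the last term is the expectation of $\min(N/\Lambda_m,e)$ under the segment law $q$. Under that law the data are i.i.d. with a parameter drawn from $\pi$, which almost surely differs from $z$. By (b), $\Lambda_m$ grows exponentially in $m$, so the term tends to zero.

(ii) Condition on the data. By (b), $\beta=\inf_{t\ge1,\,z'\in\mathcal K}\Lambda_t/t^2$ is positive. Put $\psi_t=(N-K_t)/(K_t+1)$, and let $\sigma$ be the first $t\ge2$ with $K_t<t^2$. By (13), for $2\le t<\sigma$ the conditional mean of $\psi_{t+1}\Lambda_{t+1}$ is at most $(1+t^{-2})\psi_t\Lambda_t$. As $\prod_{t\ge2}(1+t^{-2})<2$, we get, for $4\le k\le N$,

$$\mathbb E[\psi_{m\wedge\sigma}\Lambda_{m\wedge\sigma}\,|\,K_2\ge k]\le2N\Lambda_2/k.$$

Take $N$ large. On $\{\sigma\le m\}$ we have $\psi_\sigma\ge N/(2\sigma^2)$. On $\{\sigma>m,\ K_m<N\}$ we have $\psi_m\Lambda_m\ge\Lambda_m/N$. In both cases $\psi_{m\wedge\sigma}\Lambda_{m\wedge\sigma}\ge N\beta/2$, uniformly on $\mathcal K$. Hence

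$$\mathbb P(K_m<N\,|\,K_2\ge k)\le4\Lambda_2/(k\beta).$$

Choose $k$, depending on the data and on $\mathcal K$, to make this at most $1/2$. As $N\to\infty$, $\mathbb P(K_2\ge k)$ tends to a Poisson probability that is bounded below on $\mathcal K$. Fatou's lemma, applied to the average over the data, completes the proof. □

*Proof of Theorem 3.* We show that for each $a>0$,

$$\lim_{N\to\infty}\limsup_{\lambda^*\to0}\left|M_N(a\lambda^*)/\lambda^*-1\right|=0. \tag{14}$$

The theorem then follows from Proposition 1(ii) with $b=(1\pm\varepsilon)\lambda^*$, using (14) at $a=a_1$ and $a=1\pm\varepsilon$.

Work in the stationary frozen system with $\lambda=a\lambda^*$. At time 0, let $Z$ be the true segment parameter and let $A$ be the age of particle 1. Let $\hat Z$ be the empirical moments of $Y_{1-A:0}$. The event $W=\{A>D_0\}$ says that this particle has missed the most recent change. Below, $o(1)$ refers to $\lambda^*\to0$ with $N$ fixed.

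**Step 1: tightness.** Births disappear from every finite window, while a common parent occurs at each step with probability at least $N^{1-N}$. So all particles at time 0 have age $A$ with probability $1-o(1)$, and $A\to\infty$ in probability.

The maximal ergodic inequality states that a stationary nonnegative sequence $\zeta_j$ satisfies

$$\mathbb P\Big(\sup_{d\ge1}\frac1d\sum_{j=1-d}^0\zeta_j>b\Big)\le\frac{\mathbb E\zeta_0}b.$$

Taking $\zeta_j=Y_j^2$, which is integrable since $\alpha>1$, bounds $\hat Z$ in probability. Next take $\zeta_j=\mathbf 1\{|Y_j-Y_{j-1}|<\delta\}$ and $b=1/2$. The mean of $\zeta_0$ tends to zero with $\delta$, uniformly in $\lambda^*$. Outside the exceptional event, every window $Y_{1-d:0}$ with $d\ge4$ has empirical variance at least $\delta^2/16$. Hence $\hat Z$, restricted to $\{A\ge4\}$, is tight in $\mathcal Z$, uniformly in $N$ and $\lambda^*$.

**Step 2: counting births on the trunk.** Condition on the system up to time 0, including $Z$, and on particle 1 being newborn at time 1. Over any fixed number of further steps there is, with probability $1-o(1)$, no other birth and no true change. By (a) and Step 1, the old particles predict asymptotically with $g(\cdot|\hat Z)$. The absorption time has a geometric tail. So the newborn is on the trunk with conditional probability $u_N(Z,\hat Z)+o_{\mathbb P}(1)$, and

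$$M_N(\lambda)/\lambda^*=aN\,\mathbb Eu_N(Z,\hat Z)+o(1). \tag{15}$$

Now count separately the trunk births that are the first in their true segment. Their rate equals the rate of true segments that contain a trunk birth. Counting such segments at their ends gives

$$\mathbb P(D_1=1,\ \text{trunk age at time }0\le D_0)=\lambda^*\{1-\mathbb P(W)+o(1)\}.$$

The remaining trunk births have rate $\lambda^*\{aN\,\mathbb E[u_N(Z,\hat Z)\mathbf 1_{W^c}]+o(1)\}$. On $W^c$ the window defining $\hat Z$ lies within one true segment, so $(\hat Z-Z)\mathbf 1_{W^c}\to0$ in probability by the strong law. Consequently

$$\big|M_N(\lambda)/\lambda^*-1+\mathbb P(W)\big|\le a\int Nu_N(z,z)\,\pi(dz)+o(1). \tag{16}$$

By Lemma 3(i), the integral is at most one and tends to zero as $N\to\infty$. It remains to show that $\mathbb P(W)$ vanishes in the iterated limit of (14).

**Step 3: changes are rarely missed.** By (16), $M_N(\lambda)/\lambda^*\le1+a+o(1)$. So (15) gives $\mathbb Eu_N(Z,\hat Z)\le(1+a)/(aN)+o(1)$. For compact $\mathcal K\subset\mathcal Z$ and $\delta>0$,

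$$\mathbb P(\hat Z\in\mathcal K,\ |\hat Z-Z|\ge\delta)\le\mathbb P\Big(\inf_{z'\in\mathcal K,\,|z'-Z|\ge\delta}u_N(Z,z')<N^{-1/2}\Big)+N^{1/2}\,\mathbb Eu_N(Z,\hat Z).$$

The law of $Z$ is always $\pi$. Lemma 3(ii) and tightness therefore show that

$$\hat Z-Z\to0\quad\text{in probability, in the iterated limit.} \tag{17}$$

Let $A'$ and $\hat Z'$ be defined like $A$ and $\hat Z$, but at time $-D_0$, the end of the previous true segment. The system up to that time, seen from that time, has the stationary law and is independent of $(D_0,Z)$. Let $\bar Z$ be the empirical moments of $Y_{1-D_0:0}$, so that $\bar Z-Z\to0$ in probability. On $W$, apart from an event of probability $o(1)$, we have $A=A'+D_0$ and

$$\hat Z-Z=\frac{A'(\hat Z'-Z)+D_0(\bar Z-Z)}{A'+D_0}.$$

For $\delta\in(0,1)$ we have the three bounds

$$\mathbb P(A'\le\delta/\lambda^*)\le\delta M_N(\lambda)/\lambda^*+o(1)\le(1+a)\delta+o(1),$$

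$$\mathbb P\big(D_0>1/(\delta\lambda^*)\big)\le\delta,\qquad\mathbb P(|\hat Z'-Z|\le\delta)\le\omega(\delta):=\sup_{z'}\pi\{z:|z-z'|\le\delta\}.$$

Outside these three events, $W$ forces $|\hat Z-Z|\ge\delta^3/2-o_{\mathbb P}(1)$. By (17), the iterated upper limit of $\mathbb P(W)$ is at most $(2+a)\delta+\omega(\delta)$. Since $\pi$ has a density, $\omega(\delta)\to0$ as $\delta\to0$. This proves (14). □
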